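\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator{\Cau}{Cauchy}
\DeclareMathOperator{\Sta}{Stable}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Fixed points of the Shepp $p$-product]{Fixed points of the Shepp $p$-product under regular variation: an elementary proof}
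\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shepp found in 1962 that $2XY/\sqrt{X^2+Y^2}$ is standard normal when $X$ and $Y$ are independent and standard normal. Guo and Lim recently proved a converse for a family of such products $S_p$. If the distribution varies regularly with index one at zero, then the equation $cS_p(X_1,X_2)\deq X_1$ singles out the Cauchy laws for $p=1$ (given balance at zero), the centered normal laws for $p=2$ (given that both signs occur), and the exponential laws for $p=\infty$ (with regular variation taken from the right). Their theorem extends to even $p$ with index $0<r<p$, and to $p=\infty$ with any index $r>0$. Its proof rests on the classification of stable laws and on domain-of-attraction theorems for sums and maxima. We prove the whole theorem, under the same hypotheses, without these results. One argument covers all $p$. It needs two short lemmas, one on squaring complex numbers near $1$ and one that comes down to a geometric series. For $p=1$ it handles every index $0<r<2$ at once.
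\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Write a pair of independent $\Nor(0,\sigma^2)$ variables in polar coordinates as $(X,Y)=(R\cos\Theta,R\sin\Theta)$. The angle $\Theta$ is uniform and independent of $R$, so
\begin{equation}\label{eq:shepp}
\frac{2XY}{\sqrt{X^2+Y^2}}=R\sin 2\Theta\deq X,
\end{equation}
where $\deq$ denotes equality in distribution. This identity is due to Shepp \cite{Shepp}. Under a condition at zero it characterizes the normal law, as shown by Galambos and Simonelli \cite[Theorem~2.3]{GS}; see also \cite{Novak}. Guo and Lim \cite{GL} placed it in the family of \emph{Shepp $p$-products}
\[
S_p(x,y)\coloneqq\frac{xy}{(x^p+y^p)^{1/p}}\quad(p=1\text{ or }p\in2\mathbb{N}),
\qquad
S_\infty(x,y)\coloneqq\frac{1}{\max(1/x,1/y)}.
\]
Their central result, stated in three parts as \cite[Theorems~4.2--4.4]{GL}, solves the equation
\begin{equation}\label{eq:fix}
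c\,S_p(X_1,X_2)\deq X,\qquad c>0,
\end{equation}
where $X_1,X_2$ are independent copies of $X$, under regular variation at zero. The solutions include the Cauchy, normal, and exponential laws.

The proof in \cite{GL} iterates \eqref{eq:fix} to exhibit $1/X^p$ as a limit of normalized sums, or $1/X$ as a limit of normalized maxima. It then calls on four outside results:
\begin{enumerate}[\upshape (i)]
\item the description of the domains of attraction of stable laws \cite[Section~35]{GK};
\item the canonical representation of stable laws \cite[Section~34]{GK};
\item the description of the Fr\'echet domain of attraction \cite[Theorem~2.1.1]{Galambos};
\item an extension to even $p$ of a theorem on asymptotic symmetry \cite[Theorem~2.1]{GS}.
\end{enumerate}
The classical route to the first two passes through the L\'evy--Khintchine formula. There are direct routes, by Geluk and de Haan \cite{GdH} for both and by Pitman and Pitman \cite{PP} for the second, but each takes an article.

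The purpose of this article is to prove the characterization with none of (i)--(iv). We outline the argument and its antecedents below.

\subsection*{Characterization by a single argument}
For each $p$ there is a transform $\varphi$ of the law of $X$ that turns \eqref{eq:fix} into $\varphi(ct)=\varphi(t)^2$. This identity forces
\begin{equation}\label{eq:psi}
\varphi=e^{-\psi},\qquad \psi(t)=\lim_{n\to\infty}2^n\bigl(1-\varphi(t/c^n)\bigr).
\end{equation}
Hence a scaling relation that $1-\varphi$ obeys approximately near zero is obeyed by $\psi$ exactly and everywhere. Regular variation with index $r$ supplies such relations and gives
\[
\re\psi(t)=t^r\re\psi(1),\qquad \im\psi(t)=t\im\psi(1),
\]
which determine the law. We never have to know beforehand that the solution is stable, to choose norming or centering constants, or to evaluate the integrals that appear. For even $p$, symmetry follows by applying the squaring identity to a signed transform.

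Beyond calculus, we use the uniqueness theorems for characteristic functions and Laplace transforms, and the portmanteau theorem. To put names to the solutions we also use the characteristic function of the Cauchy law and the identity theorem for holomorphic functions.

\subsection*{Limit theorems}
As a by-product, Section~\ref{sec:clt} recovers the central limit theorems \cite[Theorems~5.1--5.3]{GL}, under their hypotheses of regular variation and normalization. They play no part in the characterization.

\subsection*{Earlier work}
The theorems are those of \cite{GL}, with the case $p=2$, $r=1$ due to \cite{GS}. Our contribution is the proof, whose ingredients have classical sources. Iterating a functional equation toward the origin goes back to P\'olya's characterization of the normal law \cite{Polya}; for minima and the exponential law, compare \cite{Gupta}. Lemma~\ref{lem:average} is an Abelian estimate of a standard kind, as in \cite{Pitman}, and its doubling step is the monotone case of Potter's bound \cite[Section~1.5]{BGT}. Compensating with a sine is Feller's device \cite[Chapter~XVII]{Feller}. Comparing the imaginary part of a characteristic function at two scales is basic to \cite{GdH}, the work closest to ours in method. Sums and maxima are treated together through multiplicative functions in \cite{DMZ}.

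\section{Basic properties of the Shepp $p$-product}\label{sec:basic}

Throughout, $X,X_1,X_2,\dots$ are independent with distribution function $F$, and $\Prob(X=0)=0$ as in \cite{GL}. For $p=1$, equation \eqref{eq:fix} includes the requirement that $X_1+X_2\ne0$ almost surely. For $t>0$, define
\[
\varphi(t)\coloneqq\E\,\chi_p(X/t),\qquad
\chi_p(x)\coloneqq
\begin{cases}
e^{i/x} & p=1,\\
e^{-1/x^p} & p\in2\mathbb{N},\\
\mathbb{I}_{\{1/x<1\}} & p=\infty.
\end{cases}
\]
In the three cases, $\varphi(t)$ is the characteristic function of $1/X$ at $t$, the Laplace transform of $1/X^p$ at $t^p$, and $1-(F(t)-F(0))$. In each of them $\varphi(0^+)=1$. For even $p$ we also put
\[
m(t)\coloneqq\E\bigl[\sgn(X)\,\chi_p(X/t)\bigr],\qquad\text{so that}\quad m(0^+)=1-2F(0).
\]

\begin{proposition}[Squaring identity]\label{prop:square}
If \eqref{eq:fix} holds, then $\varphi(ct)=\varphi(t)^2$ for all $t>0$. If moreover $p$ is even, then $m(ct)=m(t)^2$.
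\end{proposition}
\begin{proof}
We have $1/S_p(x,y)^p=1/x^p+1/y^p$ for finite $p$, and $1/S_\infty(x,y)=\max(1/x,1/y)$. Thus $\chi_p(S_p(x,y)/t)=\chi_p(x/t)\chi_p(y/t)$. For even $p$ we also have $\sgn S_p(x,y)=\sgn(x)\sgn(y)$. Substitute $X_1,X_2$ and take expectations.
\end{proof}

\begin{definition}[Regular variation and balance]
A function $R$, positive on some interval $(0,\delta)$, is \emph{regularly varying at $0^+$ with index $r$} if $R(ts)/R(s)\to t^r$ as $s\to0^+$ for every $t>0$. We call $F$ \emph{balanced} if
\[
\lim_{x\to0^+}\frac{F(0)-F(-x)}{F(x)-F(0)}=1.
\]
\end{definition}

It is convenient to work with
\[
H(x)\coloneqq\Prob(|X|\le x).
\]
Suppose that $F(x)-F(-x)$ is regularly varying at $0^+$. For every $a>1$, the value $H(x)$ lies between $F(x)-F(-x)$ and $F(ax)-F(-ax)$. So $H(x)/(F(x)-F(-x))\to1$, and $H$ is regularly varying with the same index. If $F$ is also balanced, then
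\begin{equation}\label{eq:half}
\frac{\Prob(0<X\le x)}{H(x)}\to\frac12,\qquad \frac{\Prob(-x\le X<0)}{H(x)}\to\frac12\qquad\text{as }x\to0^+.
\end{equation}

We name distributions as in \cite{GL}. For $\alpha\ne1$, $\Sta(\alpha,\beta,\lambda,0)$ denotes the law with characteristic function
\begin{equation}\label{eq:stable}
\exp\bigl(-\lambda|t|^\alpha\bigl[1+i\beta\tan(\pi\alpha/2)\sgn(t)\bigr]\bigr);
\end{equation}
this serves only as notation. The law $\Exp(\lambda)$ is exponential with rate $\lambda$. The law $\Cau(\gamma,\lambda)$ has characteristic function $e^{i\gamma t-\lambda|t|}$ and density $\lambda/(\pi|x-w|^2)$, where $w=\gamma+i\lambda$. The substitution $x\mapsto1/x$ turns this density into $\lambda|w|^{-2}/(\pi|x-1/w|^2)$, whence the familiar rule
\begin{equation}\label{eq:recip}
Y\sim\Cau(\gamma,\lambda)\quad\Longrightarrow\quad
\frac1Y\sim\Cau\Bigl(\frac{\gamma}{\gamma^2+\lambda^2},\frac{\lambda}{\gamma^2+\lambda^2}\Bigr).
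\end{equation}

\section{Characterizing distributions with the Shepp $p$-product}\label{sec:char}

We state the characterization for $p=1$, for even $p$, and for $p=\infty$, in that order. The two lemmas are in Appendix~\ref{appx:prelim} and the proofs in Appendix~\ref{appx:char}.

The case $r=1$ of the first theorem is \cite[Theorem~4.2]{GL}. The other indices are listed in \cite[Table~1]{GL} without a separate proof.

\begin{theorem}[Characterization for $p=1$]\label{thm:one}
Suppose that
\begin{enumerate}[\upshape (i)]
\item $F(x)-F(-x)$ is regularly varying at $0^+$ with index $r\in(0,2)$;
\item $F$ is balanced.
\end{enumerate}
If $r=1$, then \eqref{eq:fix} holds with $p=1$ exactly when $c=2$ and $X\sim\Cau(\gamma,\lambda)$ for some $\gamma\in\mathbb{R}$, $\lambda>0$. If $r\ne1$, it holds exactly when $c=2^{1/r}$ and $1/X\sim\Sta(r,0,\lambda,0)$ for some $\lambda>0$.
\end{theorem}

The next theorem is \cite[Theorem~4.3]{GL}, and its corollary is \cite[Theorem~2.3]{GS}.

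\begin{theorem}[Characterization for even $p$]\label{thm:even}
Let $p\in2\mathbb{N}$, and suppose that
\begin{enumerate}[\upshape (i)]
\item $F(x)-F(-x)$ is regularly varying at $0^+$ with index $r\in(0,p)$;
\item $0<F(0)<1$.
\end{enumerate}
Then \eqref{eq:fix} holds exactly when $c=2^{1/r}$, $X\deq-X$, and $1/X^p\sim\Sta(r/p,-1,\lambda,0)$ for some $\lambda>0$.
\end{theorem}

\begin{corollary}[Normal distribution]\label{cor:normal}
Under the hypotheses of Theorem~\ref{thm:even} with $p=2$ and $r=1$, equation \eqref{eq:fix} holds exactly when $c=2$ and $X\sim\Nor(0,\sigma^2)$ for some $\sigma>0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:even} and \eqref{eq:stable}, $c=2$ and any two solutions differ by a change of scale. The centered normal laws satisfy the hypotheses, and they are solutions by \eqref{eq:shepp}.
\end{proof}

The last part is \cite[Theorem~4.4]{GL}.

\begin{theorem}[Characterization for $p=\infty$]\label{thm:inf}
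Suppose that
\begin{enumerate}[\upshape (i)]
\item $F(x)-F(0)$ is regularly varying at $0^+$ with index $r\in(0,\infty)$;
\item $F(x)>F(0)$ for all $x>0$.
\end{enumerate}
Then \eqref{eq:fix} holds with $p=\infty$ exactly when $c=2^{1/r}$, $X>0$ almost surely, and $X^r\sim\Exp(\lambda)$ for some $\lambda>0$.
\end{theorem}

\section{Central limit theorems for the Shepp $p$-product}\label{sec:clt}

Our estimates for $\varphi$ near zero do not depend on \eqref{eq:fix}, so they also yield the limit law of the $n$-fold product. Let $T_1\coloneqq X_1$ and $T_n\coloneqq S_p(T_{n-1},X_n)$. For $p=1$ we read this as $1/T_n=\sum_{j\le n}1/X_j$, and give $T_n$ any value when the sum vanishes.

\begin{theorem}[Central limit theorems]\label{thm:clt}
Let $\tau,\kappa\in(0,\infty)$.
\begin{enumerate}[\upshape (i)]
\item Let $p=1$ and let $F$ satisfy the hypotheses of Theorem~\ref{thm:one} with $r=1$. If $nH(1/n)\to2/(\pi\tau)$ and $\E[X^{-1}\mathbb{I}_{\{|X|>\tau/n\}}]\to\gamma\in\mathbb{R}$, then
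\[
nT_n\dto\Cau\Bigl(\frac{\gamma\tau^2}{\gamma^2\tau^2+1},\frac{\tau}{\gamma^2\tau^2+1}\Bigr).
\]
\item Let $p$ and $F$ satisfy the hypotheses of Theorem~\ref{thm:even}, and put $\alpha=r/p$. If $nH(n^{-1/r})\to\kappa$, then $n^{1/r}T_n\dto U$, where $U\deq-U$ and
\[
1/U^p\sim\Sta\bigl(\alpha,-1,\kappa\,\Gamma(1-\alpha)\cos(\pi\alpha/2),0\bigr).
\]
\item Let $p=\infty$ and let $F$ satisfy the hypotheses of Theorem~\ref{thm:inf}. If $n(F(n^{-1/r})-F(0))\to\kappa$, then $n^{1/r}T_n\dto U$, where $U>0$ and $U^r\sim\Exp(\kappa)$.
\end{enumerate}
\end{theorem}

In \cite[Theorems~5.1--5.3]{GL} the normalizations are expressed through quantiles. Appendix~\ref{appx:clt} proves the theorem and checks that those conditions imply ours.

\section{Discussion}

Regular variation enters the characterization only to make $\psi$ scale correctly under every dilation, whereas \eqref{eq:fix} alone controls dilation by $c$. Some such hypothesis is needed, because of the classical semistable examples. For instance, the law on $(0,\infty)$ with $\Prob(X>t)=\exp\bigl(-t-\frac{t}{20}\sin(2\pi\log_2t)\bigr)$ solves \eqref{eq:fix} with $p=\infty$ and $c=2$.

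Section~\ref{sec:char} covers every row of \cite[Table~1]{GL} but one, which says that $1/X$ is normal when $p=1$ and $r>2$. That row is quickly settled. The series $\sum_j4^jH(2^{-j})$ converges by the ratio test, so $1/X$ has a finite variance $v$, and $v>0$ since $H$ is positive. Comparing variances and means in $1/X_1+1/X_2\deq c/X$ gives $c=\sqrt2$ and $\E(1/X)=0$. By Taylor expansion, $\varphi(t)=\lim_n\varphi(2^{-n/2}t)^{2^n}=e^{-vt^2/2}$, as the table states. But then $H(x/2)/H(x)\to0$, which rules out regular variation. So no distribution actually falls under this row.

We have not treated $r=2$ for $p=1$, or $r\ge p$ for even $p$. These indices lie outside the theorems and the table of \cite{GL} as well.

\appendix

\section{Preliminary results}\label{appx:prelim}

The first lemma recovers a solution of the squaring identity from its behavior at zero.

\begin{lemma}\label{lem:log}
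Let $c>0$, and let $\varphi:(0,\infty)\to\mathbb{C}$ satisfy $\varphi(ct)=\varphi(t)^2$ for all $t>0$. Suppose that $\varphi(0^+)=1$ and that $\varphi(t)\ne1$ for all small $t$. Then $c>1$, the limit $\psi(t)$ in \eqref{eq:psi} exists in $\mathbb{C}$ for every $t>0$, and
\[
\varphi(t)=e^{-\psi(t)},\qquad \psi(ct)=2\psi(t).
\]
\end{lemma}
\begin{proof}
Choose $\delta$ with $0<|1-\varphi|<1/2$ on $(0,\delta)$. On this interval $\ell\coloneqq-\Log\varphi$, with the principal logarithm, is bounded and nowhere zero. Since $\Log z^2=2\Log z$ for $\re z>0$, we have $\ell(ct)=2\ell(t)$ whenever $t,ct<\delta$. If $c\le1$, then $\ell(c^nt)=2^n\ell(t)$ would be unbounded. Hence $c>1$.

For any $t>0$, the sequence $2^n\ell(t/c^n)$ is therefore defined and constant for large $n$. Its value is $\psi(t)$, because $(1-\varphi)/\ell\to1$ at $0^+$. For large $n$ we get $e^{-\psi(t)}=\varphi(t/c^n)^{2^n}=\varphi(t)$. Shifting $n$ by one gives $\psi(ct)=2\psi(t)$.
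\end{proof}

The second lemma says that the law of $X$, magnified at zero, looks like the symmetric measure
\[
\mu(dx)\coloneqq\tfrac r2\,|x|^{r-1}\,dx.
\]

\begin{lemma}\label{lem:average}
Let $H$ be regularly varying at $0^+$ with index $r>0$. Let $f:\mathbb{R}\setminus\{0\}\to\mathbb{C}$ be bounded and continuous off a finite set, with $|f(x)|\le C|x|^{-q}$ for some $C$ and some $q>r$. If $f$ is even or \eqref{eq:half} holds, then
\[
\E f(X/s)=H(s)\Bigl(\int f\,d\mu+o(1)\Bigr)\qquad\text{as }s\to0^+.
\]
\end{lemma}
\begin{proof}
If $f$ is even, multiplying $X$ by an independent fair sign changes neither side. So we may assume \eqref{eq:half}. Let $\mu_s$ be the law of $X/s$ divided by $H(s)$. For each $x>0$, both $\mu_s((0,x])$ and $\mu_s([-x,0))$ tend to $x^r/2$. Thus $\mu_s\to\mu$ weakly on $[-2^k,2^k]$, and the integrals of $f$ over this interval converge, for every $k$.

It remains to bound the tails. Fix $b\in(2^r,2^q)$, and then $\delta>0$ such that $H(2x)\le bH(x)$ for $0<x\le\delta$. The function $G(x)\coloneqq H(\min(x,\delta))$ satisfies $G(2x)\le bG(x)$ and $H(x)\le G(x)/H(\delta)$ for all $x>0$. Hence $H(2^js)\le b^jH(s)/H(\delta)$ for $s\le\delta$ and $j\ge0$, and
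\[
\int_{|x|>2^k}|f|\,d\mu_s\le C\sum_{j\ge k}2^{-qj}\,\frac{H(2^{j+1}s)}{H(s)}\le\frac{Cb}{H(\delta)}\sum_{j\ge k}\Bigl(\frac{b}{2^q}\Bigr)^j.
\]
This tends to zero as $k\to\infty$, uniformly in $s\le\delta$. Since $f$ is $\mu$-integrable, the lemma follows.
\end{proof}

\section{Main proofs}

\subsection{Proofs in Section~\ref{sec:char}}\label{appx:char}

We will use the change of variables $\int f(x/t)\,\mu(dx)=t^r\int f\,d\mu$ for $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By \eqref{eq:recip}, the asserted conditions amount to
\begin{equation}\label{eq:goal}
c=2^{1/r},\qquad \varphi(t)=e^{i\gamma t-\lambda t^r}\quad(t>0),
\end{equation}
for some $\lambda>0$ and $\gamma\in\mathbb{R}$, with $\gamma=0$ unless $r=1$. They imply $\varphi(ct)=\varphi(t)^2$, that is, $1/X_1+1/X_2\deq c/X$, which is \eqref{eq:fix}.

Conversely, assume \eqref{eq:fix} and fix $t>0$. Apply Lemma~\ref{lem:average}, with $q=2$, to the functions
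\[
1-\cos(t/x)\qquad\text{and}\qquad\sin(t/x)-t\sin(1/x).
\]
Both are bounded and $O(x^{-2})$, and the second is odd. As $s\to0^+$ we obtain
\begin{align}
\re\bigl(1-\varphi(ts)\bigr)&=H(s)\bigl(Kt^r+o(1)\bigr),\label{eq:re}\\
\im\varphi(ts)-t\im\varphi(s)&=o\bigl(H(s)\bigr),\label{eq:im}
\end{align}
where $K=\int(1-\cos(1/x))\,\mu(dx)\in(0,\infty)$. In particular $\varphi\ne1$ near zero, so Lemma~\ref{lem:log} applies by Proposition~\ref{prop:square}.

Put $s=c^{-n}$ and multiply by $2^n$. The case $t=1$ of \eqref{eq:re} shows that $2^nH(c^{-n})$ has a finite limit. Then \eqref{eq:re} and \eqref{eq:im} give $\re\psi(t)=t^r\re\psi(1)$ and $\im\psi(t)=t\im\psi(1)$. In other words,
\[
\psi(t)=\lambda t^r-i\gamma t,\qquad\lambda\ge0,\quad\gamma\in\mathbb{R}.
\]
If $\lambda=0$, then $1/X$ is constant and $H$ vanishes near zero, contrary to hypothesis. So $\lambda>0$. Finally, $\psi(c)=2\psi(1)$ says that $c^r=2$ and $\gamma(c-2)=0$. Thus $\gamma=0$ unless $r=1$, and \eqref{eq:goal} holds.
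\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Put $\alpha=r/p$. Under the asserted conditions, \eqref{eq:stable} gives $1/X_1^p+1/X_2^p\deq2^{1/\alpha}/X^p=c^p/X^p$. So the two sides of \eqref{eq:fix} have equally distributed absolute values. Both sides are symmetric, and \eqref{eq:fix} follows.

Conversely, assume \eqref{eq:fix}. Since $0<\varphi<1$, Lemma~\ref{lem:log} applies. Lemma~\ref{lem:average}, with $q=p$ and the even function $1-e^{-(t/x)^p}$, gives
\begin{equation}\label{eq:lap}
1-\varphi(ts)=H(s)\bigl(Lt^r+o(1)\bigr),\qquad L=\int\bigl(1-e^{-1/x^p}\bigr)\,\mu(dx)\in(0,\infty).
\end{equation}
Hence $(1-\varphi(ts))/(1-\varphi(s))\to t^r$, and \eqref{eq:psi} yields $\psi(t)=at^r$ with $a=\psi(1)>0$. From $\psi(c)=2\psi(1)$ we get $c^r=2$.

We have shown that $\E e^{-u/X^p}=e^{-au^\alpha}$ for $u>0$. Both sides are holomorphic for $\re u>0$ and continuous for $\re u\ge0$, so they agree at $u=-it$ for real $t$. This is \eqref{eq:stable} with $\beta=-1$ and $\lambda=a\cos(\pi\alpha/2)>0$.

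For the symmetry, recall that $c>1$ and $|m(0^+)|=|1-2F(0)|<1$. By Proposition~\ref{prop:square},
\[
m(t)=\lim_{n\to\infty}m(t/c^n)^{2^n}=0\qquad(t>0).
\]
So the measures $\Prob(1/X^p\in\cdot\,,\,X>0)$ and $\Prob(1/X^p\in\cdot\,,\,X<0)$ have the same Laplace transform. They are therefore equal, which means that $X\deq-X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
On positive numbers $S_\infty$ is the minimum. So the asserted conditions give $\Prob(cS_\infty(X_1,X_2)>t)=e^{-2\lambda(t/c)^r}=e^{-\lambda t^r}$ for $t>0$, which is \eqref{eq:fix}.

Conversely, assume \eqref{eq:fix}. Here $1-\varphi(t)=F(t)-F(0)$ is positive and regularly varying by hypothesis. Lemma~\ref{lem:log} gives at once $\psi(t)=\lambda t^r$ with $\lambda=\psi(1)>0$, and $c^r=2$. Thus $F(t)-F(0)=1-e^{-\lambda t^r}$ for $t>0$. Letting $t\to\infty$ shows that $F(0)=0$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:clt}}\label{appx:clt}

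Here we also use the continuity theorems for characteristic functions and Laplace transforms \cite[Sections~XV.3 and XIII.1]{Feller}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $s=n^{-1/r}$ and fix $t>0$. By the multiplicativity used in Proposition~\ref{prop:square}, replacing $X$ by $n^{1/r}T_n$ replaces $\varphi(t)$ by $\varphi(ts)^n$, and $m(t)$ by $m(ts)^n$.

(i) Apply Lemma~\ref{lem:average}, with $q=2$, to $f(x)=1-e^{it/x}+(it/x)\mathbb{I}_{\{|x|>\tau\}}$. Its imaginary part is odd, so $\int f\,d\mu=\int_0^\infty(1-\cos ty)y^{-2}\,dy=\pi t/2$. Therefore
\[
n\bigl(1-\varphi(t/n)\bigr)=n\,\E f(nX)-it\,\E\bigl[X^{-1}\mathbb{I}_{\{|X|>\tau/n\}}\bigr]\to t/\tau-i\gamma t.
\]
Hence $n^{-1}\sum_{j\le n}1/X_j\dto\Cau(\gamma,1/\tau)$. The limit has no atom at zero, so we may take reciprocals and use \eqref{eq:recip}.

(ii) In \eqref{eq:lap}, $L=\int_0^\infty(1-e^{-y})\alpha y^{-\alpha-1}\,dy=\Gamma(1-\alpha)$. Thus $\varphi(ts)^n\to e^{-\kappa Lt^r}$, while $m(ts)^n\to0$ since $|m(0^+)|<1$. Consider the law of $(n^{1/r}T_n)^{-p}$ restricted to the event $T_n>0$, and likewise to $T_n<0$. The Laplace transforms of these two measures at $u=t^p$ are $\frac12(\varphi(ts)^n\pm m(ts)^n)$, and both tend to $\frac12e^{-\kappa Lu^\alpha}$. So both measures converge weakly to one measure, which has mass $1/2$ and no atom at zero. It is identified as in the proof of Theorem~\ref{thm:even}.

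(iii) We have $n(1-\varphi(ts))\to\kappa t^r$, so $\Prob(0<n^{1/r}T_n\le t)=1-\varphi(ts)^n\to1-e^{-\kappa t^r}$. The limit has total mass one, which proves the claim.
\end{proof}

We finally compare the normalizations. In each of \cite[Theorems~5.1--5.3]{GL}, the quantile condition provides constants $A,B>0$ and numbers $s_n$ with $n^{1/r}s_n\to B$ such that
\[
R(s_n/a)\le A/n\le R(as_n)\qquad\text{for all }a>1\text{ and all large }n.
\]
Here $R(x)$ is $H(x)$, $F(x)-F(-x)$, and $F(x)-F(0)$, respectively. Monotonicity and regular variation then give $nR(n^{-1/r})\to A/B^r$. In the notation of \cite{GL}, these limits are $2/(\pi\tau)$, $\sigma^{-\alpha}/(\Gamma(1-\alpha)\cos(\pi\alpha/2))$, and $\lambda^r$. With these values, Theorem~\ref{thm:clt} returns the limit laws stated there.

\end{document}
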